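# Learnability Characterizes Mean-Field Behavior in Entropy-Regularized Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field models of multi-tenant systems assume that each agent ignores its own effect on the population. In the actual $N$-agent game, agents can watch and punish one another, and a large state space leaves room to tell them apart. We determine which function classes justify the assumption, for discounted entropy-regularized games with finite state and action spaces of any size.

Suppose that the single-agent Bellman operators preserve a convex class of value functions. We prove that in every Nash equilibrium, including history-dependent ones, the average agent plays close to a common mean-field best response. The distance is at most a constant times the Rademacher complexity of the class on $N$ points. The constant depends only on the discount factor and the regularization level, exponentially so, and this dependence cannot be avoided. No continuity, contraction or monotonicity is assumed.

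For every convex class, the bound is tight in the worst case over games, up to such constants. For every convex class that is not learnable, and at a small fixed regularization level, there are Lipschitz games whose equilibria stay far from mean-field behavior for all large $N$. Under an additional contraction or monotonicity condition, we obtain rates at which all equilibria started from a stationary mean-field equilibrium approach it as $N$ grows.

## 1 Introduction

A serverless platform hosts many self-interested tenants, each described by high-dimensional telemetry. Mao et al. [1] handle both kinds of scale. They replace the tenants by a mean-field game (MFG) [2, 3], represent policies through features, and regularize by entropy. Under contraction and coverage conditions, their natural actor-critic reaches the mean-field equilibrium at a rate independent of the number of states.

This leaves a question about the model itself: do finitely many strategic tenants behave as the mean-field game says? The usual justification is that a mean-field equilibrium is an approximate equilibrium of the $N$-agent game [4]. That says nothing about the other equilibria, in which agents may sustain quite different behavior by threats.

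Function approximation makes the question harder. It is used when states outnumber agents. The empirical distribution then need not concentrate, and an agent's state can serve as its name.

We show that the deciding quantity is the statistical complexity of the value functions. Entropy regularization makes agents randomize independently. To discipline them, the continuation value must correlate with $N$ independent random choices. This is the same task as fitting random labels, and a learnable class cannot do it.

**Contributions.** All results concern discounted, entropy-regularized games with finite state and action spaces. The upper bounds assume a convex value class $\mathcal F$ that is approximately closed under Bellman backups.

1. On average over agents, a strategy profile is close to a Nash equilibrium if and only if it is close to its mean-field response. The error is governed by the Rademacher complexity of $\mathcal F$ and the closure error (Theorem 1). For exactly closed linear classes of bounded norm it is $O(\sqrt{|\mathcal A|/N})$, whatever the number of states or features. Rewards and transitions may be discontinuous in the population, as with hard capacities or latency quantiles.
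2. Under contraction or monotonicity, every equilibrium started from the stationary mean-field distribution is close to the stationary mean-field equilibrium (Theorem 2).
3. The rate for equilibria in Theorem 1 is optimal for every convex class, in the worst case over games (Theorem 3). Learnability is necessary even within Lipschitz games, at small fixed regularization (Theorem 4). The exponential constant is also necessary (Proposition 1).

**Related Work.** Finite-agent guarantees in mean-field learning mostly transfer a mean-field equilibrium to the $N$-agent game under continuity assumptions [4–7].

The converse, for closed-loop equilibria, is known as the convergence problem. In continuous time, rates follow from a smooth master equation [8] or from monotonicity and regularity estimates [9]. The closest result is Lacker's theorem [10] that, for nondegenerate diffusions with continuous coefficients, all limits of closed-loop equilibria are weak mean-field equilibria. It gives no rate. Our mean-field response is a finite-$N$ version of that solution concept, and we likewise average over the deviating agent. In discrete games without regularization the converse can fail, because of folk-theorem equilibria [11].

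The idea that independent noise leaves most agents non-pivotal comes from the anti-folk theorems for large games [12–15]. Sugaya and Wolitzky [16] quantify it for repeated games through the channel capacity of the monitoring structure. These results restrict what agents observe, or concern a low-dimensional outcome. Here agents observe everything and control their own states, and only the value class is restricted.

Our proofs use the classical symmetrization argument [17] and the exponential transform familiar from linearly solvable control [18].

## 2 Preliminaries

There are $N$ agents, a finite state space $\mathcal S$, a finite action space $\mathcal A$, and a discount factor $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. At time $t$, agent $i$ is in state $s^i_t$, and $\mu_t$ is the empirical distribution of the $N$ states. After taking action $a^i_t$, the agent receives $r(s^i_t,a^i_t,\mu_t)\in[0,1]$ and moves according to $P(\cdot\mid s^i_t,a^i_t,\mu_t)$.

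The dependence of $r$ and $P$ on $\mu$ is arbitrary, and so is the law of the initial states. Heterogeneous agents are covered by including a type or a name in the state.

The history $h_t$ lists all states up to time $t$ and all earlier actions. A strategy $\sigma^i$ maps each history to a distribution on $\mathcal A$. Given $h_t$, the pairs $(a^i_t,s^i_{t+1})$ are independent across agents.

For a history $h$, we write $s^i$ and $\mu$ for its current states and empirical distribution, and $h'$ for the next history. Given a profile $\sigma$, the expectation over $h'$ is denoted by $\mathbb E_h$. It is denoted by $\mathbb E^{i,a}_h$ when agent $i$ is made to play $a$. For quantities $Z^i(h)$, let

$$\mathsf A_t[Z]=\frac1N\sum_{i=1}^N\mathbb E\,Z^i(h_t),$$

where $h_t$ is generated by $\sigma$. Total variation distance is $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$.

**Entropy Regularization.** Fix $\lambda>0$. Let $\Omega(p)=\lambda\,\mathrm{KL}(p\,\|\,\mathrm{unif})$, which differs by a constant from $-\lambda$ times the entropy. Agent $i$ maximizes

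$$J^i(\sigma)=\mathbb E\sum_{t\ge0}\gamma^t\big[r(s^i_t,a^i_t,\mu_t)-\Omega(\sigma^i(h_t))\big].$$

For $q\in\mathbb R^{\mathcal A}$, define $\mathrm{soft}(q)=\lambda\log\big(\frac1{|\mathcal A|}\sum_ae^{q(a)/\lambda}\big)$ and $\mathrm{logit}(q)(a)\propto e^{q(a)/\lambda}$. The map $\mathrm{soft}$ is 1-Lipschitz in the sup norm. Every distribution $p$ satisfies

$$\langle p,q\rangle-\Omega(p)=\mathrm{soft}(q)-\lambda\,\mathrm{KL}(p\,\|\,\mathrm{logit}(q)).\tag{1}$$

**Best Responses.** Given $\sigma$, let $(Q^i,V^i)$ be the unique bounded solution of

$$Q^i(h,a)=r(s^i,a,\mu)+\gamma\,\mathbb E_h^{i,a}V^i(h'),\qquad V^i(h)=\mathrm{soft}(Q^i(h,\cdot)).$$

Both take values in $[0,H]$, and neither depends on $\sigma^i$. Put $b^i(h)=\mathrm{logit}(Q^i(h,\cdot))$. Applying (1) at each step and telescoping gives

$$\mathbb EV^i(h_0)-J^i(\sigma)=\lambda\sum_t\gamma^t\,\mathbb E\,\mathrm{KL}(\sigma^i(h_t)\,\|\,b^i(h_t)).\tag{2}$$

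Thus $b^i$ is a best response among all history-dependent strategies. Let $\mathrm{Gap}(\sigma)$ be the average of (2) over $i$. The profile is a *Nash equilibrium* if $\mathrm{Gap}(\sigma)=0$, and is *subgame perfect* if $\sigma^i=b^i$ at all histories. Such profiles exist by Brouwer's theorem, applied to stationary Markov profiles.

**Mean-field Equilibrium.** For $f:\mathcal S\to\mathbb R$ and a policy $\pi:\mathcal S\to\Delta(\mathcal A)$, define

$$(T_\mu f)(s,a)=r(s,a,\mu)+\gamma\sum_{s'}P(s'\mid s,a,\mu)f(s'),\qquad (B_\mu f)(s)=\mathrm{soft}\big((T_\mu f)(s,\cdot)\big),$$

$$\Gamma_2(\pi,\mu)=\sum_{s,a}\mu(s)\pi(a\mid s)P(\cdot\mid s,a,\mu).$$

**Definition 1** (as in [1]). A pair $(\pi^\star,\mu^\star)$ is a *stationary mean-field equilibrium* if $\mu^\star=\Gamma_2(\pi^\star,\mu^\star)$ and $\pi^\star(s)=\mathrm{logit}(Q^\star(s,\cdot))$, where $V^\star=B_{\mu^\star}V^\star$ and $Q^\star=T_{\mu^\star}V^\star$.

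## 3 The Mean-Field Response with Function Approximation

With finitely many agents, the flow $(\mu_t)$ is random. The representative agent of mean-field theory forecasts this flow correctly and treats it as beyond its control.

**Definition 2.** Given $\sigma$, let $(\bar Q,\bar V)$ be the unique bounded solution of

$$\bar Q(h,\cdot,\cdot)=T_\mu\big(\mathbb E_h\bar V(h',\cdot)\big),\qquad \bar V(h,s)=\mathrm{soft}(\bar Q(h,s,\cdot)).$$

The *mean-field response* to $\sigma$ is $\bar\pi(h,s)=\mathrm{logit}(\bar Q(h,s,\cdot))$. The distance of $\sigma$ from mean-field behavior is measured by

$$\delta_t=\mathsf A_t\big[\mathrm{TV}(\sigma^i(h),\bar\pi(h,s^i))\big],\qquad \mathrm{Dist}(\sigma)=(1-\gamma)\sum_t\gamma^t\delta_t.$$

The values again lie in $[0,H]$. In $\bar Q(h,s,a)$, the action $a$ has no effect on $h'$, so no threat or promise enters. At each history, $\bar\pi(h,\cdot)$ is a single policy shared by all agents. If the flow were frozen at $\mu$, it would be the optimal policy $\Gamma_1^\lambda(\mu)$ of [1].

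For a class $\mathcal F$ of functions on a set $U$, the *Rademacher complexity* is

$$\mathfrak R_N(\mathcal F)=\sup_{u_1,\dots,u_N\in U}\mathbb E\sup_{f\in\mathcal F}\frac1N\sum_i\omega_if(u_i),$$

where the $\omega_i$ are independent uniform signs. We call a uniformly bounded class *learnable* if $\mathfrak R_N(\mathcal F)\to0$.

**Assumption 1** (Value class). There is a nonempty compact convex set $\mathcal F\subset\mathbb R^{\mathcal S}$ such that, for all $f\in\mathcal F$ and all $\mu$, the function $B_\mu f$ is within $\varepsilon_{\rm approx}$ of $\mathcal F$ in the sup norm.

We write

$$R_N=\mathfrak R_N(\mathcal F)+H\varepsilon_{\rm approx}.$$

Here $\varepsilon_{\rm approx}$ is a Bellman closure error, which differs from the on-policy regression error of [1]. The assumption concerns single-agent backups only. It places no restriction on the strategies or on the true values $V^i$. Appendix A verifies the following examples.

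- **Tabular.** Every game satisfies Assumption 1 with $\mathcal F=[0,H]^{\mathcal S}$ and $R_N\le\frac H2\sqrt{|\mathcal S|/N}$.
- **Linear.** Let $\|\phi_{s,a}\|_2\le1$ and $\mathcal Q=\{w^\top\phi:\|w\|_2\le W\}$. Suppose that $T_\mu(\mathrm{soft}\,q)$ is within $\varepsilon_{\rm approx}$ of $\mathcal Q$ for all $q\in\mathcal Q$ and all $\mu$. Then Assumption 1 holds with $R_N\le W\sqrt{2|\mathcal A|/N}+H\varepsilon_{\rm approx}$. If $\varepsilon_{\rm approx}=0$, then $\bar\pi(h,\cdot)$ is log-linear.
- **General.** For any compact convex $\mathcal Q$ with the same closure property, $R_N\le\sqrt2\sum_a\mathfrak R_N(\mathcal Q(\cdot,a))+H\varepsilon_{\rm approx}$. One such convex class is the closure of the norm-bounded two-layer networks of arbitrary width.

## 4 Convergence Analysis

The proofs for this section are in Appendix B. We first measure how much an agent's move affects its own mean-field continuation value:

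$$e^i(h,a)=\mathbb E^{i,a}_h\bar V(h',s'^{\,i})-\sum_{s'}P(s'\mid s^i,a,\mu)\,\mathbb E_h\bar V(h',s'),$$

where $s'^{\,i}$ is the state of agent $i$ in $h'$.

**Lemma 1** (Influence is overfitting). *Under Assumption 1, for every profile and every history,*

$$\frac1N\sum_i\sum_a\sigma^i(a\mid h)\,|e^i(h,a)|\le2R_N.$$

Lemma 1 controls only actions drawn from $\sigma$, whereas a deviation may last for many periods. A direct change of measure would lose a constant factor in every period. The next lemma avoids this loss. Define

$$D^i(h)=V^i(h)-\bar V(h,s^i),\qquad G^i(h,a)=Q^i(h,a)-\bar Q(h,s^i,a),$$

$$\psi(z)=\max\{z,\ \lambda(e^{-z/\lambda}-1)\}.$$

**Lemma 2** (On-policy comparison). *Let $\Psi^i(h)=\sum_ab^i(a\mid h)\,\psi(G^i(h,a))$. Then*

$$\psi(D^i(h))\le\Psi^i(h),\qquad \mathrm{TV}(b^i(h),\bar\pi(h,s^i))\le\frac2\lambda\Psi^i(h).$$

In equilibrium $b^i=\sigma^i$ along the path of play. The two lemmas therefore combine into a recursion that contracts at rate $\gamma$.

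**Theorem 1.** *Under Assumption 1, every profile $\sigma$ satisfies*

$$\mathrm{Dist}(\sigma)\le e^{2H/\lambda}\Big(2R_N+\sqrt{H\,\mathrm{Gap}(\sigma)/\lambda}\Big),\tag{3}$$

$$\mathrm{Gap}(\sigma)\le2He^{H/\lambda}\Big(2R_N+(H+\lambda|\mathcal A|)\,\mathrm{Dist}(\sigma)\Big).\tag{4}$$

*Every Nash equilibrium satisfies $\delta_t\le2e^{2H/\lambda}R_N$ for all $t$.*

Inequality (3) says that the mean-field model misses no equilibrium behavior of the average agent. Inequality (4) says that when agents follow the mean-field response, the average agent gains little by manipulating the others.

The average over agents is needed. If everyone's reward equals the last action of one distinguished agent, then $\mathcal F$ may consist of constants, yet that agent does not ignore its influence.

Theorem 1 corresponds to the rationality condition of Definition 1. The consistency condition follows from it. Define

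$$d(\mu,\nu)=\max_{f,f'\in\mathcal F}\langle\mu-\nu,f-f'\rangle,\qquad M=\max_{f,f'\in\mathcal F}\|f-f'\|_\infty.$$

Lemma 5 in Appendix A gives $\mathbb E\,d\big(\mu_{t+1},\Gamma_2(\bar\pi(h_t,\cdot),\mu_t)\big)\le4R_N+2M\delta_t$. Either of the two usual structural conditions then identifies the limit.

**Theorem 2.** *Suppose that Assumption 1 holds, that $(\pi^\star,\mu^\star)$ is a stationary mean-field equilibrium, and that the initial states are i.i.d. with law $\mu^\star$. Let $\sigma$ be any Nash equilibrium.*

*(a) (Contraction.) Suppose that there are $\ell,\rho\ge0$ with $\rho+MH\ell/\lambda<1$ such that, for all $\mu$,*

$$\|T_\mu V^\star-Q^\star\|_\infty\le\ell\,d(\mu,\mu^\star),\qquad d(\Gamma_2(\pi^\star,\mu),\mu^\star)\le\rho\,d(\mu,\mu^\star).$$

*Then, for a constant $C$ depending only on $\gamma,\lambda,\ell,\rho,M$,*

$$\sup_t\Big(\mathsf A_t\big[\mathrm{TV}(\sigma^i(h),\pi^\star(s^i))\big]+\mathbb E\,d(\mu_t,\mu^\star)\Big)\le CR_N.$$

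*(b) (Monotonicity.) Suppose that $P$ does not depend on $\mu$, that $r(s,a,\mu)=r_0(s,a)+c_\mu(s)$, and that $\langle\mu-\mu^\star,c_\mu-c_{\mu^\star}\rangle\le0$ for all $\mu$. Then*

$$(1-\gamma)\sum_t\gamma^t\,\mathsf A_t\big[\mathrm{KL}(\sigma^i(h)\,\|\,\pi^\star(s^i))\big]\le\frac{4e^{H/\lambda}}\lambda R_N.$$

The condition in (a) is an analogue, in the metric $d$, of the contraction condition of [1]. We do not claim that either implies the other. Part (b) holds for every $\lambda>0$ and needs no continuity of $c$.

## 5 Lower Bounds

The proofs for this section are in Appendix C.

### 5.1 Optimality for Every Class

Let $\mathcal G$ be a nonempty convex class of functions from an arbitrary set $U$ to $[0,1]$. A *game over $\mathcal G$* is a game with a map $u:\mathcal S\to U$ such that Assumption 1 holds, with $\varepsilon_{\rm approx}=0$, for the closure of $\{H\,g\circ u:g\in\mathcal G\}$. For fixed $\gamma$ and $\lambda$, let $\mathrm{Dist}_N(\mathcal G)$ be the supremum of $\mathrm{Dist}(\sigma)$ over all Nash equilibria of all $N$-agent games over $\mathcal G$.

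**Theorem 3.** *For every such $\mathcal G$ and all $N,\gamma,\lambda$,*

$$\frac{\gamma}{4\gamma+2\lambda}\,\mathfrak R_N(\mathcal G)\le\mathrm{Dist}_N(\mathcal G)\le2He^{2H/\lambda}\,\mathfrak R_N(\mathcal G).$$

### 5.2 Collusion When the Class Is Not Learnable

The games behind Theorem 3 may be discontinuous in $\mu$. Continuity does not replace learnability, however.

**Theorem 4.** *Suppose that $\mathcal G$ is not learnable. There is $\alpha>0$ such that the following holds for every $\gamma$, every $\lambda\le\gamma^2\alpha/5$ and every $N\ge N_0(\gamma)$. Some two-action game over $\mathcal G$ has these properties:*

1. *Transitions do not depend on $\mu$, and rewards are $40$-Lipschitz in $\mu$ for total variation.*
2. *The mean-field response to every profile is the uniform policy.*
3. *In some subgame-perfect equilibrium, every agent at every history is at total variation distance at least $39/80$ from the uniform policy.*

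In these games no agent can directly change any reward by more than $40/N$. The population nevertheless polices each member. Its joint action is an error-correcting encoding of the list of agents who disobeyed in the previous period, and the rewards decode that list.

Theorems 3 and 4 give the characterization.

**Corollary 1.** *For a nonempty convex class $\mathcal G\subset[0,1]^U$, the following are equivalent:*

1. *$\mathcal G$ is learnable.*
2. *$\mathrm{Dist}_N(\mathcal G)\to0$ for all $\gamma$ and $\lambda$.*
3. *The same holds when the supremum is restricted to games with property 1 of Theorem 4.*

### 5.3 The Exponential Constant

**Proposition 1.** *Let $\mathcal S=\mathcal A=\{0,1\}$, let the next state equal the action, and let $r(s,a,\mu)=\mu(1)$. If $\lambda\le\gamma/16$ and $N\le e^{\gamma^2H/(9\lambda)}/(16H)$, then some subgame-perfect equilibrium has $\mathrm{Dist}(\sigma)\ge1/4$.*

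Here the constants in $[0,H]$ form a value class, with $R_N\le H/(2\sqrt N)$. For $\gamma\ge1/2$ and $\lambda\le\gamma/16$, the constant in (3) must therefore grow exponentially in $H/\lambda$.

## 6 Concluding Remarks

In entropy-regularized games, Rademacher complexity determines the worst-case distance between finite-agent equilibria and mean-field behavior. A learnable, Bellman-closed value class thus justifies the mean-field model, in addition to making it tractable to estimate. Proposition 1 limits the practical reach of this conclusion: with patient agents and weak regularization, the population must be very large.

Three questions remain open. We do not know the exact rate within Lipschitz games, the optimal rate in Theorem 2(b), or the corresponding characterization for unregularized games with noisy transitions.

## A Technical Lemmas

Assumption 1 is in force for Lemmas 3–5. Let $\mathcal F^+$ be the set of functions within $H\varepsilon_{\rm approx}$ of $\mathcal F$ in the sup norm. Then $\mathfrak R_N(\mathcal F^+)\le R_N$.

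**Lemma 3.** *For every profile and history, $\bar V(h,\cdot)\in\mathcal F^+$.*

*Proof.* Let $z<\infty$ be the supremum over $h$ of the distance from $\bar V(h,\cdot)$ to $\mathcal F$. By convexity, $\mathbb E_h\bar V(h',\cdot)$ is within $z$ of some $f\in\mathcal F$. Since $B_\mu$ is $\gamma$-Lipschitz, $\bar V(h,\cdot)$ is within $\gamma z$ of $B_\mu f$. Hence $z\le\gamma z+\varepsilon_{\rm approx}$. ∎

**Lemma 4** (Symmetrization). *Let $Y=(a^i,s^i)_{i\le N}$ consist of independent pairs, and let $(\tilde a^i,\tilde s^i)_{i\le N}$ be an independent copy. For any map $Y\mapsto f_Y\in\mathcal F^+$ and any functions $\xi^i:\mathcal A\to\{\pm1\}$,*

$$\frac1N\sum_i\mathbb E\big[\xi^i(a^i)f_Y(s^i)-\xi^i(\tilde a^i)f_Y(\tilde s^i)\big]\le2R_N.$$

*Proof.* The left side is at most

$$\mathbb E\sup_{f\in\mathcal F^+}\frac1N\sum_i\big[\xi^i(a^i)f(s^i)-\xi^i(\tilde a^i)f(\tilde s^i)\big].$$

Exchanging the $i$-th pair with its copy preserves the joint law and negates the $i$-th summand. We may therefore multiply the summands by independent uniform signs $\omega_i$. Splitting the supremum bounds the result by

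$$2\,\mathbb E\sup_{f\in\mathcal F^+}\frac1N\sum_i\omega_i\xi^i(a^i)f(s^i).$$

Given $Y$, the products $\omega_i\xi^i(a^i)$ are independent uniform signs. So this is at most $2\mathfrak R_N(\mathcal F^+)$. ∎

Let $\hat\mu$ be the empirical distribution of independent states. Taking all $\xi^i\equiv1$, and then all $\xi^i\equiv-1$, gives

$$\big|\mathbb E\langle\hat\mu-\mathbb E\hat\mu,f_Y\rangle\big|\le2R_N,\qquad \mathbb E\,d(\hat\mu,\mathbb E\hat\mu)\le4R_N.\tag{5}$$

The second bound follows by applying the first to the two maximizers in the definition of $d$.

**Lemma 5** (Consistency). *For any family of policies $\pi(h,\cdot)$,*

$$\mathbb E\,d\big(\mu_{t+1},\Gamma_2(\pi(h_t,\cdot),\mu_t)\big)\le4R_N+2M\,\mathsf A_t\big[\mathrm{TV}(\sigma^i(h),\pi(h,s^i))\big].$$

*Proof.* Given $h_t=h$, the next states are independent, and $\mu_{t+1}$ has mean

$$\nu=\frac1N\sum_{i,a}\sigma^i(a\mid h)P(\cdot\mid s^i,a,\mu).$$

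We have $\mathrm{TV}(\nu,\Gamma_2(\pi(h,\cdot),\mu))\le\frac1N\sum_i\mathrm{TV}(\sigma^i(h),\pi(h,s^i))$. Now use $d\le2M\,\mathrm{TV}$, the triangle inequality and (5). ∎

**The examples of Section 3.** In the tabular case, let $n_s$ of the $N$ points equal $s$. The Rademacher average is

$$\frac H{2N}\sum_s\mathbb E\Big|\sum_{i:u_i=s}\omega_i\Big|\le\frac H{2N}\sum_s\sqrt{n_s}\le\frac H2\sqrt{|\mathcal S|/N}.$$

In the other two cases, let $\mathcal F$ be the convex hull of $\{\mathrm{soft}\,q:q\in\mathcal Q\}$. Since $T_\mu$ is affine and $\mathcal Q$ is convex, $T_\mu f$ is within $\varepsilon_{\rm approx}$ of $\mathcal Q$ for every $f\in\mathcal F$. Assumption 1 follows. When $\varepsilon_{\rm approx}=0$, Lemma 3 also gives $\bar Q(h,\cdot,\cdot)\in\mathcal Q$.

Taking a convex hull does not change Rademacher complexity. Since $\mathrm{soft}$ is 1-Lipschitz in the Euclidean norm, the vector-contraction inequality [19] gives

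$$\mathbb E\sup_{q\in\mathcal Q}\sum_i\omega_i\,\mathrm{soft}(q(u_i,\cdot))\le\sqrt2\,\mathbb E\sup_{q\in\mathcal Q}\sum_{i,a}\omega_{ia}\,q(u_i,a),$$

with independent signs $\omega_{ia}$. Splitting the last supremum over $a$ proves the general bound. In the linear case the last expectation equals $W\,\mathbb E\|\sum_{i,a}\omega_{ia}\phi_{u_i,a}\|_2\le W\sqrt{N|\mathcal A|}$.

## B Proofs for Section 4

Put $\kappa=e^{H/\lambda}$. Both $D^i$ and $G^i$ take values in $[-H,H]$. The definitions give

$$G^i(h,a)=\gamma\,\mathbb E_h^{i,a}D^i(h')+\gamma\,e^i(h,a).\tag{6}$$

The function $\psi$ is convex, with $\psi(0)=0$ and $\psi(z)\ge|z|$. On $[-H,H]$ it is $\kappa$-Lipschitz and at most $\kappa H$. We omit the arguments $i$, $h$ and $s^i$ when they are fixed.

### B.1 Proof of Lemma 1

Fix $h$. Apply Lemma 4 to the actions and next states $Y=(a^i,s'^{\,i})_i$. Take $f_Y=\bar V(h',\cdot)$, which lies in $\mathcal F^+$ by Lemma 3. Let $\xi^i(a)$ be the sign of $e^i(h,a)$, with $+1$ at zero.

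Whenever $\sigma^i(a\mid h)>0$, conditioning on $a^i=a$ gives the expectation $\mathbb E^{i,a}_h$. The copy is independent of $h'$. The $i$-th term in Lemma 4 therefore equals

$$\sum_a\sigma^i(a\mid h)\,\xi^i(a)\,e^i(h,a)=\sum_a\sigma^i(a\mid h)\,|e^i(h,a)|.\qquad∎$$

### B.2 Proof of Lemma 2

We have $b(a)=|\mathcal A|^{-1}e^{(Q(a)-V)/\lambda}$ and $\bar\pi(a)=|\mathcal A|^{-1}e^{(\bar Q(a)-\bar V)/\lambda}$. Hence $\bar\pi(a)=b(a)e^{(D-G(a))/\lambda}$. Since both distributions sum to one,

$$e^{-D/\lambda}=\sum_ab(a)e^{-G(a)/\lambda},\qquad e^{D/\lambda}=\sum_a\bar\pi(a)e^{G(a)/\lambda}.\tag{7}$$

The first identity gives $\lambda(e^{-D/\lambda}-1)\le\Psi$. With Jensen's inequality it also gives $D\le\sum_ab(a)G(a)\le\Psi$. Thus $\psi(D)\le\Psi$.

Next, $1-e^{-z}\le z$ implies

$$\mathrm{TV}(b,\bar\pi)=\sum_ab(a)\big(1-e^{(D-G(a))/\lambda}\big)_+\le\frac1\lambda\Big(\sum_ab(a)|G(a)|+|D|\Big)\le\frac{2\Psi}\lambda.\qquad∎$$

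### B.3 Proof of Theorem 1

**Proof of (3).** Convexity and $\psi(0)=0$ give $\psi(\gamma z)\le\gamma\psi(z)$. By (6), the Lipschitz bound and Jensen's inequality,

$$\psi(G^i(h,a))\le\gamma\,\mathbb E_h^{i,a}\psi(D^i(h'))+\kappa|e^i(h,a)|.$$

Replacing $b^i$ by $\sigma^i$ in the definition of $\Psi^i$ changes it by at most $\kappa H\,\mathrm{TV}(\sigma^i,b^i)$. Moreover, $\sum_a\sigma^i(a\mid h)\mathbb E_h^{i,a}=\mathbb E_h$.

Put $v_t=\mathsf A_t[\Psi]$ and $\tau_t=\mathsf A_t[\mathrm{TV}(\sigma^i,b^i)]$. Lemmas 1 and 2 yield

$$v_t\le\gamma v_{t+1}+2\kappa R_N+\kappa H\tau_t.$$

The sequence $v_t$ is bounded, so

$$v_t\le2\kappa HR_N+\kappa H\sum_{k\ge0}\gamma^k\tau_{t+k}.\tag{8}$$

By Lemma 2, $\delta_t\le\tau_t+2v_t/\lambda$. Write $x=H/\lambda$. Summing over $t$ gives

$$\mathrm{Dist}(\sigma)\le4xe^xR_N+(1+2xe^x)(1-\gamma)\sum_t(t+1)\gamma^t\tau_t.$$

Pinsker's inequality, Jensen's inequality and (2) give $\sum_t\gamma^t\tau_t^2\le\mathrm{Gap}(\sigma)/(2\lambda)$. Also $\sum_t(t+1)^2\gamma^t\le2H^3$. By Cauchy–Schwarz,

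$$(1-\gamma)\sum_t(t+1)\gamma^t\tau_t\le\sqrt{H\,\mathrm{Gap}(\sigma)/\lambda}.$$

Finally, $\sinh x\ge x$ gives $1+2xe^x\le e^{2x}$. This proves (3).

In a Nash equilibrium every $\tau_t$ vanishes. Then (8) gives $\delta_t\le4xe^xR_N\le2e^{2x}R_N$ for every $t$.

**Proof of (4).** Let $\chi(z)=\lambda(e^{z/\lambda}-1)$. This function is convex, with $\chi(0)=0$ and $\chi(z)\ge z$. It is $\kappa$-Lipschitz on $[-H,H]$, so its oscillation there is at most $2\kappa H$.

The second identity in (7) reads $\chi(D)=\sum_a\bar\pi(a)\chi(G(a))$. Replacing $\bar\pi$ by $\sigma^i$ and arguing as above gives

$$\mathsf A_t[\chi(D)]\le\gamma\,\mathsf A_{t+1}[\chi(D)]+2\kappa R_N+2\kappa H\delta_t.$$

Therefore

$$\mathsf A_0[D]\le2\kappa HR_N+2\kappa H^2\,\mathrm{Dist}(\sigma).\tag{9}$$

By (1) and the definition of $e^i$,

$$\bar V(h,s^i)=\langle\sigma^i,r(s^i,\cdot,\mu)\rangle-\Omega(\sigma^i)+\gamma\,\mathbb E_h\bar V(h',s'^{\,i})+\lambda\,\mathrm{KL}(\sigma^i\|\bar\pi)-\gamma\langle\sigma^i,e^i\rangle.$$

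Since $\bar\pi(a)\ge1/(\kappa|\mathcal A|)$,

$$\mathrm{KL}(\sigma^i\|\bar\pi)\le\sum_a\frac{(\sigma^i(a)-\bar\pi(a))^2}{\bar\pi(a)}\le2\kappa|\mathcal A|\,\mathrm{TV}(\sigma^i,\bar\pi).$$

Telescoping and applying Lemma 1 gives

$$\mathsf A_0[\bar V(h,s^i)]-\frac1N\sum_iJ^i(\sigma)\le2\kappa\lambda|\mathcal A|H\,\mathrm{Dist}(\sigma)+2HR_N.$$

Adding (9) proves (4). ∎

### B.4 Proof of Theorem 2

**(a)** Define the finite quantities

$$y=\sup_t\mathbb E\,d(\mu_t,\mu^\star),\qquad z=\sup_t\mathsf A_t\big[\mathrm{TV}(\sigma^i(h),\pi^\star(s^i))\big].$$

Definition 2 gives

$$\|\bar Q(h)-Q^\star\|_\infty\le\ell\,d(\mu,\mu^\star)+\gamma\,\mathbb E_h\|\bar Q(h')-Q^\star\|_\infty.$$

Hence $\mathbb E\|\bar Q(h_t)-Q^\star\|_\infty\le H\ell y$ for all $t$.

The derivative of $p=\mathrm{logit}(q)$ in a direction $w$ has $\ell_1$ norm $\lambda^{-1}\sum_ap(a)|w(a)-\langle p,w\rangle|\le\|w\|_\infty/\lambda$. So $\mathrm{TV}(\mathrm{logit}\,q,\mathrm{logit}\,q')\le\|q-q'\|_\infty/(2\lambda)$. Together with Theorem 1, this gives

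$$z\le2e^{2H/\lambda}R_N+\frac{H\ell}{2\lambda}\,y.$$

Lemma 5 with $\pi=\pi^\star$, and (5) at time zero, give

$$y\le4R_N+2Mz+\rho y.$$

Substituting the first inequality into the second yields

$$(1-\rho-MH\ell/\lambda)\,y\le4(1+Me^{2H/\lambda})R_N.$$

This bounds $y$, and hence $z$.

**(b)** Let $\bar J=\frac1N\sum_iJ^i(\sigma)$ and $K=\sum_t\gamma^t\mathsf A_t[\mathrm{KL}(\sigma^i(h)\|\pi^\star(s^i))]$. Transitions do not depend on $\mu$. Applying (1) to $Q^\star$ and telescoping along the actual trajectories therefore gives

$$\bar J=\langle\mu^\star,V^\star\rangle-\lambda K+\sum_t\gamma^t\,\mathbb E\langle\mu_t,c_{\mu_t}-c_{\mu^\star}\rangle.\tag{10}$$

By (1), $\bar V(h,s)\ge\langle\pi^\star(s),\bar Q(h,s,\cdot)\rangle-\Omega(\pi^\star(s))$, and equality holds with $(V^\star,Q^\star)$ in place of $(\bar V,\bar Q)$. Subtract the two relations and integrate against the invariant law $\mu^\star$:

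$$\langle\mu^\star,\bar V(h,\cdot)-V^\star\rangle\ge\langle\mu^\star,c_\mu-c_{\mu^\star}\rangle+\gamma\,\mathbb E_h\langle\mu^\star,\bar V(h',\cdot)-V^\star\rangle.$$

Iterating this inequality and using (10) gives

$$\lambda K\le\mathbb E\langle\mu^\star,\bar V(h_0,\cdot)\rangle-\bar J+\sum_t\gamma^t\,\mathbb E\langle\mu_t-\mu^\star,c_{\mu_t}-c_{\mu^\star}\rangle.$$

The last sum is nonpositive. By Lemma 3 and (5), replacing $\mu^\star$ by $\mu_0$ in the first term costs at most $2R_N$. In equilibrium $\bar J=\mathsf A_0[V]$. Lemma 2 and (8) now give

$$\lambda K\le2R_N-\mathsf A_0[D]\le2R_N+v_0\le4\kappa HR_N.\qquad∎$$

## C Proofs for Section 5

Theorems 3 and 4 use the same family of games. Fix $u_1,\dots,u_N\in U$, and let $\mathcal G_0$ be the closure of the restriction of $\mathcal G$ to these points. This set is compact and convex.

Let $\mathcal A=\{0,1\}$ and $\mathcal S=\{u_1,\dots,u_N\}\times\{0,1\}$. Agent $i$ starts at $(u_i,0)$. Action $a$ moves the state $(u,y)$ to $(u,a)$. The reward at $(u,y)$ is $g_\mu(u)$, for a map $\mu\mapsto g_\mu\in\mathcal G_0$ to be chosen.

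Three facts hold for every such map.

- The game is a game over $\mathcal G$, because $B_\mu(Hg)=H\big((1-\gamma)g_\mu+\gamma g\big)\in H\mathcal G_0$ for $g\in\mathcal G_0$.
- By Lemma 3, $\bar V(h,(u,y))$ does not depend on $y$. Hence $\bar Q$ does not depend on the action, and $\bar\pi$ is uniform.
- Let $\mu[\mathbf a]$ be the empirical distribution that follows the joint action $\mathbf a$. Crediting each reward to the preceding period, we obtain a repeated game with stage payoff $\gamma g_{\mu[\mathbf a]}(u_i)$, up to a constant.

### C.1 Proof of Theorem 3

The upper bound follows from Theorem 1. For the lower bound, let $g_\mu$ maximize $\sum_{u,y}\mu(u,y)(2y-1)g(u)$ over $g\in\mathcal G_0$.

By Brouwer's theorem, the stage game has a mixed profile in which each agent plays the logit response to the others. Playing it at every history is a subgame-perfect equilibrium $\sigma$. Put

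$$\xi_i=2a^i-1,\qquad\beta_i=\mathbb E\xi_i,\qquad X_i=g_{\mu[\mathbf a]}(u_i).$$

Then $\mathrm{Dist}(\sigma)=\frac1{2N}\sum_i|\beta_i|$.

By construction, $\sum_i\xi_iX_i=\max_g\sum_i\xi_ig(u_i)$. Changing one sign changes this maximum by at most $2$. We can couple each $\xi_i$ with a uniform sign $\omega_i$, independently across $i$, so that they differ with probability $|\beta_i|/2$. Thus

$$\sum_i\mathbb E[\xi_iX_i]\ge\mathbb E\max_g\sum_i\omega_ig(u_i)-\sum_i|\beta_i|.\tag{11}$$

Let $\theta_i=\mathbb E[X_i\mid a^i=1]-\mathbb E[X_i\mid a^i=0]$. The logit condition says $\gamma\theta_i/\lambda=2\,\mathrm{artanh}\,\beta_i$. Since $(1-\beta^2)|\mathrm{artanh}\,\beta|\le|\beta|$,

$$\mathbb E[\xi_iX_i]=\beta_i\,\mathbb EX_i+\tfrac12(1-\beta_i^2)\theta_i\le(1+\lambda/\gamma)|\beta_i|.$$

Combining this with (11) gives

$$(4+2\lambda/\gamma)\,\mathrm{Dist}(\sigma)\ge\mathbb E\max_g\frac1N\sum_i\omega_ig(u_i).$$

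Take the supremum over $u_1,\dots,u_N$. ∎

### C.2 Proof of Theorem 4

**A cube of rewards.** Points $u_1,\dots,u_N$ are *$\alpha$-shattered* if there are levels $l_1,\dots,l_N$ with the following property: for every sign vector $\omega$, some $g\in\mathcal G$ has $\omega_i(g(u_i)-l_i)\ge\alpha$ for all $i$.

We use the following result of Alon et al. [20]. Suppose that, for every $\alpha>0$, the $\alpha$-shattered sets have bounded size. Then at each fixed scale, the sup-norm covering number of $\mathcal G$ on any $N$ points is $\exp(O(\log^2N))$.

A class of $k$ functions with values in $[0,1]$ has Rademacher complexity at most $\sqrt{2\log k/N}$. So the covering bound would imply $\mathfrak R_N(\mathcal G)\to0$. Since $\mathcal G$ is not learnable, there is $\alpha\in(0,1/2]$ for which $\alpha$-shattered sets of every size exist.

Fix such points $u_1,\dots,u_N$, which are necessarily distinct. In each direction $w$, the support function of $\mathcal G_0$ is at least $\langle w,l\rangle+\alpha\|w\|_1$. Hence $\mathcal G_0$ contains the cube $l+[-\alpha,\alpha]^N$.

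**The code.** Let $E$ be the set of vectors in $\{0,1\}^N$ with at most $N/40$ ones. The entropy bound on binomial sums gives $|E|\le2^{0.17N}$. It also shows that a Hamming ball of radius $N/10$ has at most $2^{0.47N}$ points. Greedy selection, as in the Gilbert–Varshamov bound, therefore yields codewords $\mathbf c(m)\in\{0,1\}^N$ for $m\in E$, with pairwise distances greater than $N/10$.

**The rewards.** Let $\zeta(z)=\min\{1,(2-40z)_+\}$. Define

$$\varphi_i(\mu)=\max_{m\in E}\,(1-m_i)\,\zeta\big(\mathrm{TV}(\mu,\mu[\mathbf c(m)])\big),\qquad g_\mu(u_i)=l_i-\alpha+2\alpha\varphi_i(\mu).$$

Then $g_\mu$ lies in the cube, and it is Lipschitz in $\mu$ with constant $80\alpha\le40$. Properties 1 and 2 follow.

The distance $\mathrm{TV}(\mu[\mathbf a],\mu[\mathbf a'])$ is the Hamming distance divided by $N$. Therefore

$$\varphi_i(\mu[\mathbf c(m)\oplus z])=1-m_i\qquad\text{for all }m,z\in E.\tag{12}$$

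**The strategies.** The agents keep track of a list $m_t\in E$, with $m_0=0$. At time $t$ they are prescribed the joint action $\mathbf c(m_t)$. Let $z_t=\mathbf a_t\oplus\mathbf c(m_t)$ record who disobeys. Set $m_{t+1}=z_t$ if $z_t\in E$, and $m_{t+1}=0$ otherwise.

Consider profiles in which agent $i$ disobeys with probability $p_i(m_t)\in[0,1/80]$. They form a compact convex set. Against any of them, agent $i$ faces a Markov decision process with state $m$ and action $z_i$. Dropping additive constants, its optimal Q-function solves

$$q(m,z_i)=\gamma\,\mathbb E\big[2\alpha\varphi_i(\mu[\mathbf c(m)\oplus z])+\mathrm{soft}(q(m',\cdot))\big],\tag{13}$$

where the expectation is over the other agents' choices and $m'$ is the next list.

We compare $q$ with

$$q^\circ(m,z_i)=2\alpha\gamma(1-m_i)+2\alpha\gamma^2(1-z_i)+\gamma H\,\mathrm{soft}(2\alpha\gamma^2,0).$$

Insert $q^\circ$ into the right side of (13). When $z\in E$, we have $m'=z$, and (12) shows that $\gamma$ times the bracket equals $q^\circ(m,z_i)$. When $z\notin E$, the two differ by at most $4\alpha$. For either value of $z_i$, the latter event has probability at most

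$$\eta_N=\mathbb P\big(\mathrm{Bin}(N,1/80)>N/40-1\big),$$

which tends to zero. Equation (13) defines a $\gamma$-contraction, so $\|q-q^\circ\|_\infty\le4\alpha H\eta_N$.

Choose $N_0(\gamma)$ so that $\eta_N\le\gamma^2/(8H)$ for all $N\ge N_0(\gamma)$. Then, for every $m$,

$$q(m,0)-q(m,1)\ge2\alpha\gamma^2-8\alpha H\eta_N\ge\alpha\gamma^2.$$

The best response thus disobeys with probability at most $e^{-\alpha\gamma^2/\lambda}\le e^{-5}<1/80$.

The best-response map is continuous and sends our set of profiles into itself. A Brouwer fixed point is a subgame-perfect equilibrium. In it, every action distribution is at distance at least $1/2-1/80$ from uniform. ∎

### C.3 Proof of Proposition 1

The mean-field response is uniform. As above, the game is a repeated game, now with stage payoff $\frac\gamma N\sum_ja^j$.

Playing action $1$ with probability $q=(1+e^{-\gamma/(N\lambda)})^{-1}$ at every history is subgame perfect. If $q\ge3/4$, we are done. Otherwise this profile has value $U_P\le3\gamma H/4$, and we use it as the punishment in a trigger strategy.

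In the cooperative phase, each agent plays $0$ with probability $p\le p_0:=1/(16NH)$. Once anyone plays $0$, the punishment lasts forever. Let $U_C$ be an agent's best-response value in the cooperative phase.

An agent that always plays $1$ earns $\gamma$ at time $t$ with probability at least $1-(t+1)Np$. It pays $\lambda\log2$ in each period. Hence

$$U_C\ge\gamma H(1-NpH)-\lambda H\log2\ge\tfrac78\gamma H.$$

The advantage of action $1$ in the cooperative phase is then

$$\frac\gamma N+\gamma(1-p)^{N-1}(U_C-U_P)\ge\frac{15}{16}\cdot\frac{\gamma^2H}8\ge\frac{\gamma^2H}9.$$

So the best response plays $0$ with probability at most $e^{-\gamma^2H/(9\lambda)}\le p_0$. This probability is continuous in $p$. It therefore has a fixed point in $[0,p_0]$, which defines a subgame-perfect equilibrium.

The cooperative phase still holds at time $t$ with probability at least $1-tNp$. Consequently,

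$$\mathrm{Dist}(\sigma)\ge\Big(\frac12-p\Big)(1-NpH)\ge\frac7{16}\cdot\frac{15}{16}>\frac14.\qquad∎$$
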